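# Infinite Convolutions of Orthogonally Invariant Measures

Claude

*Autonomous unpublished manuscript*

Munch proved that if a convolution of two Gaussian scale mixtures with injective covariances is orthogonally invariant, then each factor is Gaussian or has covariance proportional to that of the convolution. We show that this remains true for any finite number of such factors, and for countably many in infinite dimensional Hilbert space. For countably many factors it *fails in every finite dimension* $d\ge2$. The least dimension of the span of the covariances in a counterexample is determined for every $d$, in terms of the Hurwitz–Radon function. In the plane, for a non-increasing sequence $\varepsilon_n$ in $(0,1]$, a counterexample whose remainders have second moments $O(\varepsilon_n)$ exists if and only if $\sum n^{-2}\log(1/\varepsilon_n)<\infty$. This condition is necessary in every dimension.

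## 1. Introduction

Let $\mathscr H$ be a real separable Hilbert space of dimension $d$, $2\le d\le\infty$. Orthogonally invariant measures on $\mathscr H$ were introduced by Wasilkowski and Woźniakowski [9] for the average case approximation of linear operators. By [5, Proposition 2.1], a symmetric probability measure $\mu$ with finite second moment and injective covariance $C$ is orthogonally invariant exactly when its Fourier transform $\hat\mu(f)$ is a function of $(Cf,f)$. The main examples are the scale mixtures

$$\mu_C^\nu=\int_0^\infty\mu_{tC}\,d\nu(t),$$

where $\mu_{tC}$ is centered Gaussian with covariance $tC$ and $\nu$ is a probability measure on $[0,\infty)$ with mean one. For $d=\infty$ there are no others [5, Theorem 2.2].

We ask when a sum of independent variables with such distributions is again orthogonally invariant. By a *factorization* we mean a finite or countable convolution

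$$\mu=\mu_1*\mu_2*\cdots,\qquad \mu_j=\mu_{C_j}^{\nu_j},\qquad \sum_j\operatorname{tr}C_j<\infty, \tag{1}$$

in which every $C_j$ is injective and $\mu$ is orthogonally invariant. The covariance of $\mu$ is $C=\sum C_j$. A factor $\mu_j$ is called *exceptional* if it is not Gaussian and $C_j$ is not a multiple of $C$.

A convolution without exceptional factors is always orthogonally invariant, since the covariances of its Gaussian factors add up to a multiple of $C$. This is the familiar closure property of elliptical distributions with a common dispersion matrix, cf. [4]. Munch [5, Corollary 2.4] proved the converse for two factors: neither can be exceptional. We know of no earlier result for more factors, except that Cramér's theorem applies when $\mu$ itself is Gaussian.

It turns out that exceptional factors never occur for $d=\infty$, but do occur for every finite $d\ge 2$. We measure the size of a factorization in two ways. The first is its *rank*, the dimension of the linear span of the $C_j$. For $n=2^{4a+b}c$, with $c$ odd and $0\le b\le3$, let $\rho(n)=8a+2^b$ be the Hurwitz–Radon number, and put

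$$r(d)=\min\{n\ge1\mid n+\rho(n)\ge d\}.$$

We prove that *the least rank of a factorization with an exceptional factor is exactly $r(d)+2$*. The first values are as follows.

| $d$ | 2 | 3–4 | 5–8 | 9–16 | 17–25 | 26–32 |
|---|---|---|---|---|---|---|
| least rank | 3 | 4 | 6 | 10 | 18 | 26 |

The second is the sequence of *remainders*

$$e_n=\sum_{j>n}\operatorname{tr}C_j,$$

the average squared errors made by truncating the random sum. Let $(\varepsilon_n)$ be non-increasing in $(0,1]$. If $e_n=O(\varepsilon_n)$ and

$$\sum_{n=1}^\infty\frac{\log(1/\varepsilon_n)}{n^2}=\infty, \tag{2}$$

then no factor is exceptional, whatever the dimension. This covers all finite factorizations. *Whenever (2) fails, there is a factorization in the plane with $e_n\le\varepsilon_n$ in which every factor is exceptional.* Thus remainders of order $\exp(-n/\log n)$ force Munch's conclusion, while remainders of order $\exp(-n/\log^{a}n)$, $a>1$, do not.

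Condition (2) comes from the theory of series $\sum A_j/(z-z_j)$. Wolff [10] found nontrivial series of this kind which vanish outside a disc containing the poles. Following work of Denjoy, Beurling, Leont'eva and others, Sibilev [7] showed that uniqueness for such series is governed by a condition of the form (2). We reduce our problem to a series with double poles and prove the variant of his theorem that is needed. The number $r(d)$ comes from the theory of quadratic maps between spheres, begun by Wood [11]. By a theorem of Yiu [13] it is the least $n$ for which a non-constant quadratic map $S^{d-1}\to S^n$ exists. Our Lemma 2.2 adapts the geometric ideas of [12, 13] to maps whose image need not lie on a sphere.

Section 2 contains the results which exclude exceptional factors. Section 3 contains one construction which shows that both the rank bound and condition (2) are sharp.

## 2. Factorizations without Exceptional Factors

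Given a factorization (1), put $Q_j(f)=(C_jf,f)$, $Q=\sum Q_j$, and

$$\psi_j(t)=-\log\int_0^\infty e^{-ts}\,d\nu_j(s),\qquad t\ge0 .$$

Then $\hat\mu_j(\sqrt2f)=\exp(-\psi_j(Q_j(f)))$. We have $\psi_j(0)=0$, $\psi_j'(0+)=1$, and $0\le\psi_j'\le1$. For $t>0$, the number $-\psi_j''(t)$ is the variance of the probability measure proportional to $e^{-ts}d\nu_j(s)$. Hence $\psi_j$ is strictly concave, unless $\mu_j$ is Gaussian, in which case $\psi_j(t)=t$.

Orthogonal invariance of $\mu$ means that

$$\sum_j\psi_j(Q_j(f))=\psi(Q(f)),\qquad f\in\mathscr H, \tag{3}$$

for some function $\psi$, which is necessarily continuous. We use the same letter for a quadratic map and its symmetric bilinear map. The letter $K$ denotes constants which may change from one occurrence to the next.

**THEOREM 2.1.** *If $\mathscr H$ is infinite dimensional, no factorization has an exceptional factor.*

*Proof.* Choose an infinite sequence $(g_n)$ which is orthonormal for the inner product $Q$. Let $Q(f)=1$. Since $|Q_j(f,g)|\le Q(g)^{1/2}$, Bessel's inequality gives $Q_j(f,g_n)\to0$ for each $j$. By the Cauchy–Schwarz inequality,

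$$\sum_{j>J}|Q_j(f,g_n)|\le\Big(\sum_{j>J}Q_j(f)\Big)^{1/2}$$

for all $n$ and $J$. Therefore $\sum_j|Q_j(f,g_n)|\to0$.

Apply (3) to $f$, $g_n$, and $(f+g_n)/\sqrt2$. The $\psi_j$ are 1-Lipschitz and $Q((f+g_n)/\sqrt2)\to1$, so

$$\sum_j\left[\psi_j\Big(\frac{Q_j(f)+Q_j(g_n)}2\Big)-\frac{\psi_j(Q_j(f))+\psi_j(Q_j(g_n))}2\right]\longrightarrow0 .$$

All terms are non-negative, and hence each tends to zero. If $\mu_j$ is not Gaussian, the $j$th term is a continuous function of $Q_j(g_n)\in[0,1]$ which vanishes only at $Q_j(f)$. Thus $Q_j(f)=\lim_nQ_j(g_n)$. The limit does not depend on $f$, so $Q_j$ is a multiple of $Q$. ∎

In finite dimensions we use the following consequence of Adams' theorem on vector fields [1]: *if a bilinear map $\mathbb R^a\times\mathbb R^n\to\mathbb R^n$ vanishes only when one of its arguments does, then $a\le\rho(n)$.*

**LEMMA 2.2.** *Let $F:\mathbb R^d\to\mathbb R^m$ be a homogeneous quadratic map which is not constant on $S^{d-1}$. If $F(S^{d-1})$ contains no three distinct collinear points, then $m\ge r(d)+1$.*

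*Proof.* Regard $F$ as a map on the sphere. For orthonormal $x,y$ we have $dF_x(y)=2F(x,y)$ and

$$F(x\cos\theta+y\sin\theta)=\frac{F(x)+F(y)}2+\frac{F(x)-F(y)}2\cos2\theta+F(x,y)\sin2\theta .$$

This curve cannot be a non-degenerate segment. So the vectors $F(x)-F(y)$ and $F(x,y)$ are either both zero or linearly independent. In the first case $F$ is constant on the great circle. In the second it takes the value $F(x)$ on that circle only at $\pm x$. Consequently the fibre of $F$ through $x$ is the unit sphere of the subspace

$$E_x=\mathbb Rx\oplus\ker dF_x .$$

In particular, $\operatorname{rank}dF_x=d-\dim E_x$ is constant along each fibre.

Choose $x$ where this rank has its maximal value $n$, and put $E=E_x$. Then $n\ge1$ because $F$ is not constant. Also $n\le m-1$, since otherwise the image would have interior points.

For each unit vector $u\in E$, the map $dF_u$ is a bijection of $E^\perp$ onto its $n$-dimensional image $T_u$. By maximality, the rank equals $n$ near $u$. The constant rank theorem shows that $F$ maps a neighbourhood of $u$ onto an $n$-dimensional submanifold. For all $u'$ near $u$ in the same fibre, $T_{u'}$ is the tangent space of that submanifold at $F(x)$. So $T_u$ is locally constant on the fibre. The fibre is connected or equals $\{\pm x\}$, and $T_{-u}=T_u$. Hence $T_u=T$ is independent of $u$.

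The bilinear map $F:E\times E^\perp\to T$ now vanishes only when one argument does. It follows that $d-n\le\rho(n)$, and so $r(d)\le n\le m-1$. ∎

**THEOREM 2.3.** *If $d<\infty$, a factorization with an exceptional factor has rank at least $r(d)+2$.*

*Proof.* Give $\mathscr H$ the inner product $Q$, and let $J$ be the set of indices of non-Gaussian factors. Choose a basis $Q,F_1,\dots,F_m$ for the span of $Q$ and the $Q_j$, $j\in J$. The span of all the $Q_j$ is closed and therefore contains $Q$, so the rank is at least $m+1$. Since some factor is exceptional, $m\ge1$ and $F=(F_1,\dots,F_m)$ is not constant on the unit sphere. On that sphere (3) gives

$$\sum_{j\in J}\big[\psi_j(Q_j(x))-Q_j(x)\big]=\psi(1)-1. \tag{4}$$

Suppose that $F(x)=\theta F(x')+(1-\theta)F(x'')$ for unit vectors $x,x',x''$ and $0<\theta<1$. The same relation then holds for each $Q_j$, $j\in J$. By (4) and strict concavity, $Q_j(x')=Q_j(x'')$ for all $j\in J$, whence $F(x')=F(x'')$. Lemma 2.2 therefore applies. ∎

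We turn to the remainders. The next lemma is the variant of Sibilev's theorem mentioned in the introduction. Its proof uses a length–area argument of the kind going back to Carleman [3]. The area of a plane set $U$ is denoted by $|U|$.

**LEMMA 2.4.** *Let $(\varepsilon_n)$ be non-increasing in $(0,1]$ and satisfy (2). Suppose that $|z_j|<1$, that $\sum_{j>n}(|A_j|+|B_j|)=O(\varepsilon_n)$, and that*

$$\sum_j\left(\frac{A_j}{z-z_j}+\frac{B_j}{(z-z_j)^2}\right)=0,\qquad|z|>1. \tag{5}$$

*Then $\sum_{j:\,z_j=\zeta}B_j=0$ for every $\zeta$.*

*Proof.* We may assume that $\sum_{j>n}(|A_j|+|B_j|)\le\varepsilon_n$. Let $R_n$ be the $n$th partial sum of (5), and let $\Delta=\{|z|<2\}$. By (5), $|R_n|\le\varepsilon_n$ outside $\Delta$. We need two estimates.

First, with an absolute constant $K$,

$$|\{z\in\Delta\mid|R_N(z)-R_n(z)|>t\}|\le K\varepsilon_n/t,\qquad N\ge n,\ t>0. \tag{6}$$

For the simple poles this is Chebyshev's inequality. For the double poles we use the Calderón–Zygmund theorem that principal value convolution with $z^{-2}$ is of weak type $(1,1)$ [8, Chapter II]. Apply it to $\sum_{n<j\le N}B_j\chi_j$, where $\chi_j$ is the uniform probability density on a small disc centered at $z_j$. By the mean value property the transform equals $\sum_{n<j\le N} B_j(z-z_j)^{-2}$ outside the discs. Letting the radii tend to zero proves (6).

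Second,

$$|\{|R_n|>2t\}|\le2^{-1/n}\,|\{|R_n|>t\}|,\qquad t>0. \tag{7}$$

To see this, assume $R_n\not\equiv0$. It is a rational function of degree at most $2n$ which vanishes at infinity, so $V(t)=|\{|R_n|>t\}|$ is positive and finite. Put $\Gamma_t=\{|R_n|=t\}$. For almost all $t$, counting preimages and using the coarea formula, we have

$$\int_{\Gamma_t}|R_n'|\,|dz|\le4\pi nt,\qquad\int_{\Gamma_t}\frac{|dz|}{|R_n'|}=-V'(t).$$

The isoperimetric and Cauchy–Schwarz inequalities give

$$4\pi V(t)\le(\operatorname{length}\Gamma_t)^2\le-4\pi nt\,V'(t),$$

and (7) follows by integration.

Condition (2) implies $\varepsilon_n\to0$. For $k\ge1$ let $n_k$ be the least $n\ge1$ with $\varepsilon_n\le8^{-k}$. Then

$$\sum_k\frac2{n_k}\ge\sum_k\sum_{n\ge n_k}\frac1{n^2}=\sum_n\frac{\lfloor\log_8(1/\varepsilon_n)\rfloor}{n^2}=\infty. \tag{8}$$

The set $\{|R_{n_k}|>4^{-k}\}$ lies in $\Delta$, so its area $V_k$ is at most $4\pi$. At each of its points, either $|R_{n_{k+1}}|$ or $|R_{n_{k+1}}-R_{n_k}|$ exceeds $2\cdot4^{-k-1}$. By (6) and (7),

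$$V_k\le2^{-1/n_{k+1}}V_{k+1}+K2^{-k}.$$

Iterate this inequality. By (8) the product of the factors $2^{-1/n_i}$ tends to zero, so $V_k\le2K2^{-k}$. Thus $R_{n_k}\to0$ in measure.

Taking $N=n_k\to\infty$ in (6), we obtain

$$|\{z\in\Delta\mid|R_n(z)|>t\}|\le K\varepsilon_n/t$$

for all $n$ and $t$. Let $b_n$ be the coefficient of $(z-\zeta)^{-2}$ in $R_n$. As $t\to\infty$, the left side is at least $(\pi|b_n|-o(1))/t$. Hence $\pi|b_n|\le K\varepsilon_n$, and the lemma follows as $n\to\infty$. ∎

**THEOREM 2.5.** *Let $(\varepsilon_n)$ be non-increasing in $(0,1]$ and satisfy (2). In any dimension, a factorization with $e_n=O(\varepsilon_n)$ has no exceptional factor. In particular, a finite factorization has none.*

*Proof.* Suppose that $\mu_{j_0}$ is exceptional. Choose a plane on which $Q_{j_0}$ is not a multiple of $Q$, and a $Q$-orthonormal basis $f_1,f_2$ of this plane. The function

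$$q_j(\theta)=Q_j\big(f_1\cos(\theta/2)+f_2\sin(\theta/2)\big)$$

is a strictly positive trigonometric polynomial of degree at most one. So it can be written

$$q_j=a_jh_{z_j},\qquad h_z(\theta)=|1-ze^{-i\theta}|^2,\qquad a_j>0,\quad|z_j|<1 .$$

Here $z_{j_0}\ne0$. Averaging over $\theta$ shows that $a_j\le K\operatorname{tr}C_j$, with $K$ independent of $j$.

The function $u_j(t)=\psi_j(t)/t$ is non-negative and non-increasing, and $u_j(0+)=1$. Put $c_j=1-u_j(\infty)\in[0,1]$. Strict concavity gives $c_{j_0}>0$. By (3), $\sum_jq_j(\theta)u_j(tq_j(\theta))=\psi(t)/t$. Hence, for each $t>0$,

$$\sum_jq_j(\theta)\big[u_j(ta_j)-u_j(tq_j(\theta))\big] \tag{9}$$

is a trigonometric polynomial in $\theta$ of degree at most one.

For fixed $\theta$ the $j$th term has constant sign. By Frullani's formula its integral against $dt/t$ is

$$c_jq_j\log(q_j/a_j)=c_ja_j\,h_{z_j}\log h_{z_j},$$

which is bounded in modulus by $Ka_j$. We may therefore apply Fubini's theorem to (9). With $w_j=c_ja_j$, this gives

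$$\sum_jw_j\int_0^{2\pi}h_{z_j}(\theta)\log h_{z_j}(\theta)\,e^{ik\theta}\,d\theta=0,\qquad k\ge2. \tag{10}$$

Now $\log h_z=-\sum_{l\ge1}(z^le^{-il\theta}+\bar z^le^{il\theta})/l$. For $k\ge2$ the coefficient of $e^{-ik\theta}$ in $h_z\log h_z$ is therefore

$$z^k\left(\frac1{k-1}-\frac{1+|z|^2}k+\frac{|z|^2}{k+1}\right)=z^k\,\frac{(3-|z|^2)+(k-2)(1-|z|^2)}{k(k^2-1)} .$$

Set

$$A_j=w_jz_j^2(3-|z_j|^2),\qquad B_j=w_jz_j^3(1-|z_j|^2).$$

With $k=l+2$, equation (10) becomes $\sum_j(A_jz_j^l+lB_jz_j^{l-1})=0$ for all $l\ge0$, the second term being absent for $l=0$. These sums are the Laurent coefficients at infinity of the series in (5), so (5) holds. Moreover $|A_j|+|B_j|\le K\operatorname{tr}C_j$. Lemma 2.4, with $\zeta=z_{j_0}$, gives

$$\zeta^3(1-|\zeta|^2)\sum_{j:\,z_j=\zeta}w_j=0 .$$

This is impossible, because $0<|\zeta|<1$, all $w_j\ge0$, and $w_{j_0}>0$.

For a finite factorization, take $\varepsilon_n=e^{-n}$. ∎

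## 3. Construction of Exceptional Factors

Throughout this section $\mathscr H=\mathbb R^d$ with $2\le d<\infty$. We put $r=r(d)$ and let $\sigma$ be normalized surface measure on $S=S^r$.

We first choose the covariances, up to scalar multiples. Since $1\le d-r\le\rho(r)$, the Hurwitz–Radon theorem [6] provides a bilinear map $B:\mathbb R^{d-r}\times\mathbb R^r\to\mathbb R^r$ with $|B(u,v)|=|u||v|$. The associated Hopf map

$$F(x)=\big(|u|^2-|v|^2,\,2B(u,v)\big)\in\mathbb R^{r+1},\qquad x=(u,v),$$

satisfies $|F(x)|=|x|^2$. The form $|x|^2$ and the $r+1$ components of $F$ are linearly independent. This is seen by setting $u=0$, then $v=0$, and using that $B(u,\cdot)$ is onto for $u\ne0$. Hence the positive definite forms

$$Q_{t,\omega}(x)=(1+t^2)|x|^2-2t(\omega,F(x)),\qquad0<t<1,\ \omega\in S, \tag{11}$$

lie in a space of dimension $r+2$. No two of them are proportional, and none is proportional to $|x|^2$.

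Next we describe the mixing measures. Let $X$ be the Banach space of real continuous functions $p$ on $\mathbb R$ with

$$\|p\|=\sup_s(1+s^2)|p(s)|<\infty$$

and with Fourier transform supported in $[-1,1]$. On $X$, differentiation $D$ is convolution with a fixed Schwartz function, and is therefore bounded. Put $L=I-D$ and $q^L=\exp(L\log q)$. By Taylor's formula,

$$(q^Lp)(s)=q\,p(s-\log q),\qquad q>0 .$$

Fix $p_0\in X$ with $p_0(s)\ge(1+s^2)^{-1}$. It is obtained by convolving $(1+s^2)^{-1}$ with a sufficiently large multiple of a non-zero, non-negative Schwartz function with spectrum in $[-1,1]$. Then $|p|\le\|p\|p_0$ for every $p\in X$.

For $p\in X$ and $\lambda\ge0$ define

$$\Psi_p(\lambda)=\int_{-\infty}^\infty\big(1-e^{-\lambda e^s}\big)e^{-s}p(s)\,ds .$$

This is linear and continuous in $p$, and a change of variables gives

$$\Psi_p(\lambda q)=\Psi_{q^Lp}(\lambda). \tag{12}$$

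If $p>0$, the Lévy–Khintchine formula shows that $\exp(-\Psi_p)$ is the Laplace transform of a non-constant random variable $T\ge0$ with mean $\int p\le\pi\|p\|$. Let $\nu$ be the law of $T/\int p$, and define $C'$ by $(C'x,x)=(\int p)\,Q_{t,\omega}(x)$. Then $\mu_{C'}^\nu$ is not Gaussian, and

$$\widehat{\mu_{C'}^\nu}(\sqrt2x)=\exp\big(-\Psi_p(Q_{t,\omega}(x))\big),\qquad\operatorname{tr}C'\le4\pi d\,\|p\|. \tag{13}$$

In view of (12), our task is to make a series $\sum_jQ_{t_j,\omega_j}(x)^Lp_j$, with all $p_j>0$, constant on the unit sphere. We shall place the points $t_j\omega_j$ on a sequence of expanding spheres, each of which corrects the error left by its predecessors.

Let $\Lambda$ be an $X$-valued measure on $S$ consisting of finitely many atoms and a part with continuous density. Define

$$(W_t\Lambda)(y)=\int_S\big(1-2t(\omega,y)+t^2\big)^L\,d\Lambda(\omega),\qquad y\in S .$$

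Let $Z_l$ be the reproducing kernel of the spherical harmonics of degree $l$ in $L^2(\sigma)$, so that $|Z_l(\omega,y)|\le Z_l(y,y)\le K(l+1)^{r-1}$. With $\gamma=(r+1)/2$ one has the classical expansion

$$\big(1-2t(\omega,y)+t^2\big)^\alpha=\sum_{l=0}^\infty\frac{(-\alpha)_l}{(\gamma)_l}\,t^l\,{}_2F_1(l-\alpha,\,1-\gamma-\alpha;\,l+\gamma;\,t^2)\,Z_l(\omega,y). \tag{14}$$

For $r\ge2$ it follows from the generating function of the Gegenbauer polynomials and their connection formula [2, Section 7.1]. For $r=1$ it is the product of two binomial series.

Both sides of (14) are power series in $t$ whose coefficients are polynomials in $\alpha$, so we may substitute $L$ for $\alpha$. Write $G_l(t)$ for the resulting hypergeometric series of operators. Its $(i+1)$st term is obtained from the $i$th by multiplication by

$$\frac{(l+i-L)(1-\gamma+i-L)}{(l+\gamma+i)(i+1)}\,t^2,$$

which has norm at most $(1+\|L\|)(\gamma+\|L\|)t^2$. Fix $t_*\in(0,1)$ for which this bound is at most $1/3$. Then $\|G_l(t)-I\|\le1/2$ for all $l$ and all $t\le t_*$, and hence

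$$\|G_l(t')^{-1}G_l(t)\|\le3,\qquad t,t'\le t_* . \tag{15}$$

The norms of $(-L)_l/(\gamma)_l$ grow at most polynomially in $l$. All the series therefore converge absolutely and uniformly for $t\le t_*$, and

$$W_t\Lambda=\sum_l\frac{(-L)_l}{(\gamma)_l}\,t^lG_l(t)\,\Lambda^{(l)},\qquad\Lambda^{(l)}(y)=\int_SZ_l(\omega,y)\,d\Lambda(\omega). \tag{16}$$

**LEMMA 3.1.** *There is an integer $K_0\ge1$ with the following property. Let $m\ge1$ be an integer, let $\kappa\ge1/m$ and $\eta>0$, and let $0<t<t'=e^\kappa t\le t_*$. Let $g:S\to X$ be continuous with $\sup\|g\|\le\eta$. Then there are distinct points $\omega_1,\dots,\omega_N\in S$, strictly positive $p_1,\dots,p_N\in X$, and a continuous $\tilde g:S\to X$ such that*

$$1\le N\le K_0m^r,\qquad\sum_{i=1}^N\|p_i\|\le K_0m^r\eta,\qquad\sup\|\tilde g\|\le K_0m^{2r}e^{-\kappa m/2}\eta,$$

*and $W_t\big(g\sigma+\sum_{i=1}^Np_i\delta_{\omega_i}\big)-W_{t'}(\tilde g\sigma)$ is constant on $S$.*

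*Proof.* The polynomials of degree at most $2m$ on $S$ form a space of dimension at most $Km^r$. By Carathéodory's theorem there is a cubature formula for $\sigma$, exact on this space, with $N\le Km^r$ distinct nodes $\omega_i$ and weights $w_i>0$ of sum one.

Put $M=\sum_{l<m}Z_l(y,y)\le Km^r$ and $P=\sum_{l<m}(g\sigma)^{(l)}$. Then $P$ is an $X$-valued polynomial of degree less than $m$, and $\sup\|P\|\le M\eta$. Define

$$p_i=w_i\big(2M\eta\,p_0-P(\omega_i)\big),\qquad 1\le i\le N.$$

We have $p_i\ge w_iM\eta\,p_0>0$ and $\sum\|p_i\|\le Km^r\eta$. The measure

$$\Lambda=(g-2M\eta\,p_0)\sigma+\sum_{i=1}^Np_i\delta_{\omega_i}$$

has total variation at most $Km^r\eta$. By exactness of the cubature formula, $\Lambda^{(l)}=0$ for $l<m$. Now set

$$\tilde g=\sum_{l\ge m}e^{-\kappa l}\,G_l(t')^{-1}G_l(t)\,\Lambda^{(l)} .$$

From (15) and $\kappa\ge1/m$ we get

$$\sup\|\tilde g\|\le Km^r\eta\,e^{-\kappa m/2}\sum_{l\ge0}(l+1)^{r-1}e^{-l/(2m)}\le Km^{2r}e^{-\kappa m/2}\eta .$$

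By (16), $W_{t'}(\tilde g\sigma)=W_t\Lambda$. Finally, $W_t(p_0\sigma)$ is constant by rotation invariance. ∎

**THEOREM 3.2.** *Let $2\le d<\infty$ and $r=r(d)$. Let $(\varepsilon_n)$ be non-increasing in $(0,1]$, with*

$$\sum_{n=1}^\infty\frac{\log(1/\varepsilon_n)}{n^{1+1/r}}<\infty. \tag{17}$$

*Then there is a factorization on $\mathbb R^d$ of rank $r+2$, with $e_n\le\varepsilon_n$ for all $n\ge1$, in which every factor is exceptional and no two covariances are proportional.*

*Proof.* For $k\ge0$ put

$$m_k=2^k,\qquad N_k=2K_02^{rk},\qquad\eta_k=2^{-(r+1)k}\varepsilon_{N_k},$$

and define $\kappa_k$ by

$$K_0m_k^{2r}e^{-\kappa_km_k/2}\eta_k=\eta_{k+1}.$$

Since $\eta_k\ge4\eta_{k+1}$, we have $\kappa_k\ge1/m_k$. On the other hand,

$$\kappa_k\le2^{1-k}\big(K(k+1)+\log(1/\varepsilon_{N_{k+1}})\big).$$

The sum of $n^{-1-1/r}$ over $N_k\le n<N_{k+1}$ is at least a fixed positive multiple of $2^{-k}$. So (17) and monotonicity give $\sum\kappa_k<\infty$, and we may define

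$$t_k=t_*\exp\Big(-\sum_{i\ge k}\kappa_i\Big)>0 .$$

Starting from $g_0=0$, apply Lemma 3.1 successively to the data $m_k,\kappa_k,\eta_k,t_k,g_k$. Stage $k$ yields an atomic measure $\Lambda_k$ with strictly positive masses in $X$, and a function $g_{k+1}$ with $\sup\|g_{k+1}\|\le\eta_{k+1}$. Adding the conclusions of the lemma, we find that

$$\sum_{i\le k}W_{t_i}\Lambda_i-W_{t_{k+1}}(g_{k+1}\sigma)$$

is constant on $S$. The kernels of the $W_t$ are uniformly bounded for $t\le t_*$. The total variation of $\Lambda_i$ is at most $K_02^{-i}\varepsilon_{N_i}$, and $\eta_k\to0$. Hence $\sum_iW_{t_i}\Lambda_i$ converges uniformly to a constant $p_*\in X$.

List the atoms stage by stage. Let $p_j$, $j\ge1$, be the mass of the $j$th atom, and let $P_j$ be the form (11) determined by its position $\omega$ and the radius $t_k$ of its stage. Evaluating at $y=F(x)$ gives

$$\sum_{j\ge1}P_j(x)^Lp_j=p_*,\qquad|x|=1 .$$

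By (12), this implies

$$\sum_{j\ge1}\Psi_{p_j}(P_j(x))=\Psi_{p_*}(|x|^2),\qquad x\in\mathbb R^d. \tag{18}$$

Let $\mu_j$ be the measure (13) formed from $p_j$ and $P_j$. The traces of the covariances are summable, and by (18) the convolution $\mu$ is rotation invariant. Its covariance is thus a multiple of the identity, and $\mu$ is orthogonally invariant. By the properties of the forms (11), all factors are exceptional, no two covariances are proportional, and the rank is at most $r+2$. By Theorem 2.3 the rank equals $r+2$.

Stages $0,\dots,k$ together contain at most $N_k$ atoms. If the $(n+1)$st atom belongs to stage $k$, then $n<N_k$, and so

$$e_n\le4\pi dK_0\sum_{i\ge k}2^{-i}\varepsilon_{N_i}\le8\pi dK_0\,\varepsilon_n .$$

Dividing all covariances by $8\pi dK_0$ completes the proof. ∎

**COROLLARY 3.3.** (a) *For $2\le d<\infty$, the least rank of a factorization on $\mathbb R^d$ with an exceptional factor is $r(d)+2$.*

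(b) *Let $(\varepsilon_n)$ be non-increasing in $(0,1]$. There is a factorization on $\mathbb R^2$ with an exceptional factor and with $e_n=O(\varepsilon_n)$ if and only if $\sum n^{-2}\log(1/\varepsilon_n)<\infty$.*

*Proof.* For (a), use Theorem 2.3, and Theorem 3.2 with $\varepsilon_n=1$. For (b), use Theorems 2.5 and 3.2, noting that $r(2)=1$. ∎

*Remarks.* (a) The mixing measures in Theorem 3.2 have heavy tails. If no rate is prescribed for $e_n$, they can instead be chosen with all exponential moments finite. For this we transfer Wolff's disc packing [10] to hyperbolic space.

For $v=(v_0,v')$ on the hyperboloid $v_0=(1+|v'|^2)^{1/2}$, $v'\in\mathbb R^{r+1}$, put $P_v(x)=v_0|x|^2-(v',F(x))$. This is the Lorentz product of $v$ with the null vector $(|x|^2,F(x))$. Let $U$ be a geodesic ball with center $v$. The stabilizer of $v$ preserves $U$ and hyperbolic volume, and it acts transitively on the forward null vectors having product one with $v$. Hence

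$$\int_U\big(1-e^{-P_w(x)}\big)\,d\mathrm{vol}(w)=\int_0^\infty\big(1-e^{-sP_v(x)}\big)\,d\tau_U(s)$$

for a finite non-zero measure $\tau_U$ with compact support in $(0,\infty)$. This expression is $-\log\hat\mu_U(\sqrt2x)$ for a scale mixture $\mu_U$ with covariance form proportional to $P_v$. Its mixing law is compound Poisson with bounded jumps.

Take a ball $U_0$ centered at $(1,0)$, so that $\mu_{U_0}$ is rotation invariant. By Vitali's theorem, $U_0$ is, up to a null set, a disjoint union of balls $U_1,U_2,\dots$ which avoid its center. Then $\mu_{U_0}=\mu_{U_1}*\mu_{U_2}*\cdots$ is a factorization of rank $r+2$, and every factor is exceptional.

(b) For $3\le d<\infty$ the critical rate of the remainders is not determined here. Theorem 3.2 gives exceptional factors with $e_n\le\exp(-n^\beta)$ for every $0<\beta<1/r(d)$, while Theorem 2.5 excludes $\beta=1$. We do not know whether (17) is necessary in these dimensions.
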